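\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\A}{\mathcal A}
\newcommand{\Q}{\mathcal Q}
\newcommand{\G}{\mathcal G}
\newcommand{\TT}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\Xs}{X_\star}

\title{A Short Proof of the Optimal Nesterov Rate\\
for Low-Rank Matrix Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nesterov momentum accelerates projected gradient descent for low-rank matrix
estimation. Li, Peng, Pan and Zhao described the local rate by a spectral radius
and found its minimum over the stepsize and the momentum parameter. This paper
gives a short, self-contained proof based on two identities. A matrix identity
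linearizes the truncated singular value decomposition, with an explicit
remainder. A scalar identity shows that the proposed parameters are optimal and
unique, without solving any optimization problem. The printed theorem needs two
corrections, and we show by examples that neither can be avoided. The proof
removes the stepsize restriction and also covers the Riemannian variant of the
algorithm.
\end{abstract}

\section{Introduction}

Matrix completion and matrix sensing both ask for an unknown matrix
$\Xs\in\R^{n_1\times n_2}$ of rank $r\ge1$, given linear measurements
$y=\A(\Xs)$. A common model for them is
\[
\min_X\ f(X):=\tfrac12\|\A(X)-y\|_2^2
\quad\text{s.t.}\quad \operatorname{rank}(X)=r.
\]
Nesterov's Accelerated Gradient method (NAG)~\cite{Nes} is adapted to this model
by applying a truncated Singular Value Decomposition (SVD) after each step. Vu
and Raich~\cite{VR} studied its local rate for matrix completion. For general
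$\A$, the main theorem of Li, Peng, Pan and Zhao~\cite[Theorem~2]{LPPZ} expresses
the rate as a spectral radius, whose minimum is
\begin{equation}\label{eq:rho}
\rho_\flat=1-\sqrt{\frac{4\lambda_{\min}}{\lambda_{\min}+3\lambda_{\max}}}.
\end{equation}
Here $\lambda_{\min}$ and $\lambda_{\max}$ are the extreme eigenvalues of
$\A^*\A$ compressed to the tangent space at $\Xs$.

The theorem has two difficulties. The first is to linearize the truncated SVD,
a step that~\cite{LPPZ} quotes from earlier work. Vu, Chunikhina and
Raich~\cite{VCR} derive the expansion from perturbation expansions of singular
subspaces, and they also prove a global remainder bound. The derivative can
alternatively be obtained from the differential geometry of the fixed-rank
manifold~\cite{AM}.

The second difficulty is to minimize the spectral radius, a nonsmooth function of
two parameters. For unconstrained quadratics, the value~\eqref{eq:rho} is due to
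Lessard, Recht and Packard~\cite[Proposition~1]{LRP}, who work with explicit
formulas for the characteristic roots. Later analyses, including~\cite{KF} and
the recent one of Feng and Yuan~\cite{FY}, quote their result. The proof
in~\cite{LPPZ} separates cases by the sign of a discriminant, invokes
quasi-convexity, and intersects two surfaces. The simplest earlier treatment that
we know is that of Mohammadi, Razaviyayn and Jovanovi\'c~\cite{MRJ}. They use the
Jury stability criterion to represent each parameter choice as a segment in a
triangle, and then find the segment that allows the largest condition number.

This paper contributes three things. 1) We replace the optimization by the
identity~\eqref{eq:key}, which is affine in the stepsize and is verified by two
substitutions. 2) We obtain the linearization directly from the Eckart--Young
theorem through the identity~\eqref{eq:svdid}. 3) We keep track of the nonlinear
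remainder, so the rate is proved for the actual iterates.
Table~\ref{tab} compares the arguments.

\begin{table}[h]
\centering\small
\caption{Ingredients of the earlier arguments and of the present one.}
\label{tab}
\medskip
\begin{tabular}{p{2.7cm}|p{6.7cm}|p{5.2cm}}
\hline
\textbf{Step} & \textbf{Earlier arguments} & \textbf{This paper}\\
\hline\hline
Linearization & Subspace expansions~\cite{VCR} or manifold geometry~\cite{AM}
 & Eckart--Young and identity~\eqref{eq:svdid}\\
\hline
Spectrum & Eigenvalue lemma for products with projectors~\cite{LPPZ}
 & Restriction to the tangent space\\
\hline
Optimality & Optimizing root formulas~\cite{LRP,LPPZ} or segments in a
 triangle~\cite{MRJ} & Identity~\eqref{eq:key}\\
\hline
\end{tabular}
\end{table}

\subsection{Notation and Organization}

Matrices carry the Frobenius norm $\|\cdot\|_F$, and a pair $z=(A,B)$ has norm
$\|z\|=(\|A\|_F^2+\|B\|_F^2)^{1/2}$. For a linear map, $\|\cdot\|$ is the operator
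norm and $\rho(\cdot)$ is the spectral radius. Let $\sigma$ be the $r$-th singular
value of $\Xs$, so that the pseudoinverse $\Xs^+$ has operator norm $1/\sigma$.
Put $\Theta=\A^*\A$, so that $\nabla f(X)=\Theta(X-\Xs)$.

For any matrix $Z$, let $U_Z$ and $V_Z$ consist of the first $r$ left and right
singular vectors in an SVD of $Z$, with ties broken arbitrarily. With
$P_U=UU^\top$ and $P_U^\perp=I-P_U$, the truncated SVD and the tangent projector
are
\[
\mathcal P_r(Z)=P_{U_Z}Z=ZP_{V_Z},\qquad
\Q_Z(N)=N-P_{U_Z}^\perp NP_{V_Z}^\perp .
\]
For $Z=\Xs$ we write $U_\star$, $V_\star$ and $\Q$. The range $\TT$ of the
orthogonal projector $\Q$ is the tangent space at $\Xs$. After vectorization,
$\Q$ is the matrix $I-P_{V_\star}^\perp\otimes P_{U_\star}^\perp$ of~\cite{LPPZ}.
The errors are $E_t=X_t-\Xs$ and $z_t=(E_t,E_{t-1})$.

Sect.~\ref{sec:nag} states the theorem, and Sect.~\ref{sec:riem} transfers it to
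the Riemannian algorithm. Sect.~\ref{sec:ex} contains the examples and
Sect.~\ref{sec:con} concludes. All proofs are in the appendices.

\section{Local convergence of NAG}\label{sec:nag}

Algorithm~\ref{alg} allows any stepsize rule, including exact line search. The
gradient may be projected onto a tangent space, as in~\cite[Algorithm~3]{LPPZ},
or left unprojected, as in the proof given there.

\begin{algorithm}[H]
\caption{NAG with truncated SVD}\label{alg}
\begin{algorithmic}
\REQUIRE matrices $X_{-1},X_0$, stepsizes $\mu_t\in\R$, momentum parameters
$\eta_t\in[0,1]$.
\FOR{$t=0,1,2,\dots$}
\STATE $Y_t=X_t+\eta_t(X_t-X_{t-1})$,
\STATE $X_{t+1}=\mathcal P_r\bigl(Y_t-\mu_t\G_t\nabla f(Y_t)\bigr)$,
where $\G_t\in\{I,\Q_{X_t},\Q_{Y_t}\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

One lemma controls both nonlinear operations in the algorithm. Estimates of the
first kind below appear in~\cite{WCCL}, and of the second kind in~\cite{VCR}.
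Appendix~\ref{app:svd} proves the two together.

\begin{lemma}[Linearization of the truncated SVD]\label{lem:svd}
For every matrix $Z$, with $d=\|Z-\Xs\|_F$,
\[
\|\Q_Z-\Q\|\le\frac{6d}{\sigma},\qquad
\|\mathcal P_r(Z)-\Xs-\Q(Z-\Xs)\|_F\le\frac{10d^2}{\sigma}.
\]
\end{lemma}

The linear part of one iteration will be
\[
T(\mu,\eta)=\begin{pmatrix}(1+\eta)H(\mu)&-\eta H(\mu)\\ I&0\end{pmatrix},
\qquad H(\mu)=\Q(I-\mu\Theta).
\]
Let $K=\Q\Theta|_{\TT}$. This operator on $\TT$ is self-adjoint and positive
semidefinite, since $\langle N,KN'\rangle=\langle\A(N),\A(N')\rangle$ for
$N,N'\in\TT$. If $\A$ is injective on $\TT$, then $K$ is positive definite. Its
eigenvalues are then exactly the nonzero eigenvalues of $\Q\Theta$, because
$\Q\Theta$ maps into $\TT$. The next lemma is proved in Appendix~\ref{app:spec}.

\begin{lemma}[Spectrum of the iteration]\label{lem:spec}
The number $\rho=\rho(T(\mu,\eta))$ is the largest modulus of a root of
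\[
p_\lambda(x)=x^2-(1-\mu\lambda)\bigl((1+\eta)x-\eta\bigr),
\]
as $\lambda$ ranges over the eigenvalues of $K$. If $\rho>0$, there is a constant
$M$ such that $\|T(\mu,\eta)^t\|\le M(t+1)\rho^t$ for all $t\ge0$.
\end{lemma}

\begin{theorem}[Local and optimal rates of NAG]\label{thm}
Algorithm~\ref{alg} has the following properties.
\begin{enumerate}
\item[(i)] With $c(\mu)=60(1+|\mu|\,\|\Theta\|)^2$, every step satisfies
\begin{equation}\label{eq:rec}
\|z_{t+1}-T(\mu_t,\eta_t)z_t\|\le c(\mu_t)\,\|z_t\|^2/\sigma .
\end{equation}
\item[(ii)] Fix $(\mu,\eta)$ and put $\rho=\rho(T(\mu,\eta))$. For each
$\varepsilon>0$ there are a norm $\|\cdot\|_\varepsilon$ and a number
$\delta_\varepsilon>0$ such that
\begin{equation}\label{eq:step}
\|z_{t+1}\|_\varepsilon\le(\rho+\varepsilon)\|z_t\|_\varepsilon
\end{equation}
whenever $(\mu_t,\eta_t)=(\mu,\eta)$ and $\|z_t\|\le\delta_\varepsilon\sigma$.
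If this pair is used at every step and $0<\rho<1$, there are $C,\delta>0$ such
that $\|z_0\|\le\delta\sigma$ implies
\begin{equation}\label{eq:rate}
\|z_t\|\le C(t+1)\rho^t\|z_0\|\qquad(t\ge0).
\end{equation}
The norm and the constants depend only on $\mu,\eta,\Theta,\TT$ and
$\varepsilon$.
\item[(iii)] Suppose that $\A$ is injective on $\TT$. Let $\lambda_{\min}$ and
$\lambda_{\max}$ be the extreme nonzero eigenvalues of $\Q\Theta$, and put
\[
\mu_\flat=\frac4{\lambda_{\min}+3\lambda_{\max}},\qquad
\eta_\flat=\frac{1-\sqrt{\mu_\flat\lambda_{\min}}}
{1+\sqrt{\mu_\flat\lambda_{\min}}}.
\]
Then, with $\rho_\flat$ as in~\eqref{eq:rho},
\[
\min_{\mu\in\R,\ \eta\in[0,1]}\rho(T(\mu,\eta))
=\rho(T(\mu_\flat,\eta_\flat))=\rho_\flat .
\]
If $\lambda_{\min}<\lambda_{\max}$, there is no other minimizer.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:thm}. Its main step is the identity
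\begin{equation}\label{eq:key}
\boxed{\ \frac{p_{\lambda_{\min}}(\rho_\flat)}{1-\rho_\flat}
+\frac{3\,p_{\lambda_{\max}}(-\rho_\flat)}{1+\rho_\flat}
=2(\rho_\flat+2\eta)\Bigl(1-\frac{\mu}{\mu_\flat}\Bigr),\ }
\end{equation}
valid for all $\mu$ and $\eta$. If all roots have modulus at most $\rho_\flat$,
the left side is nonnegative, so $\mu\le\mu_\flat$. The same assumption gives
$\mu\lambda_{\min}=p_{\lambda_{\min}}(1)\ge(1-\rho_\flat)^2$, which says
$\mu\ge\mu_\flat$. The case of equality then determines $\eta$.

\begin{remark}[Relation to the printed statement]\label{rem:diff}
Parts (i)--(iii) correspond to the three assertions of~\cite[Theorem~2]{LPPZ}.
The quadratic remainder in~\eqref{eq:rec} occurs in the proof there but is
omitted from the statement. The condition $\|z_t\|\le\delta\sigma$ makes precise
the basin of size comparable to $\sigma$ used there. Two further changes are
corrections.
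\begin{enumerate}
\item[(a)] The printed theorem asserts $\|z_{t+1}\|\le\rho\|z_t\|$ in the
Euclidean norm. This is false, and no change of norm repairs it
(Sects.~\ref{ex:norm} and~\ref{ex:jordan}). We prove~\eqref{eq:step}
and~\eqref{eq:rate} instead, with the same $\rho$.
\item[(b)] Injectivity on $\TT$ is not stated there. The formula for the minimum
fails whenever injectivity fails (Sect.~\ref{ex:inj}).
\end{enumerate}
We do not need the hypothesis $\|I-\mu_t\Theta\|\le1$ of~\cite{LPPZ}. When it
holds, $c(\mu_t)\le540$.
\end{remark}

\begin{remark}[Related work]
The sign conditions at $\pm\rho_\flat$ are part of the Jury criterion used
in~\cite{MRJ}. Bounding a root radius through the value of the polynomial at $1$
is an idea of Arjevani, Shalev-Shwartz and Shamir~\cite{ASS}. The reduction to
$2\times2$ blocks and the computation of the roots at the optimal pair are
standard~\cite{LRP,KF}. The passage from (i) to (ii) is the classical argument
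for stability by linearization; see~\cite{Pol} and~\cite[Lemma~3.3]{FY}. We have
not found the identity~\eqref{eq:key} in earlier work.
\end{remark}

\section{Extension to the Riemannian Algorithm}\label{sec:riem}

For $X$ of rank $r$ and a tangent vector $N=\Q_X(N)$, the orthographic
retraction~\cite{AM} is
\[
\mathcal R_X(N)=(X+N)V_X\bigl[U_X^\top(X+N)V_X\bigr]^{-1}U_X^\top(X+N).
\]
Nesterov's Accelerated Riemannian Gradient method
(NARG)~\cite[Algorithm~5]{LPPZ}, started from matrices $X_{-1},X_0$ of rank $r$,
is the iteration
\[
Y_t=\mathcal R_{X_t}\bigl(\eta_t\Q_{X_t}(X_t-X_{t-1})\bigr),\qquad
X_{t+1}=\mathcal R_{Y_t}\bigl(-\mu_t\Q_{Y_t}\nabla f(Y_t)\bigr).
\]

\begin{corollary}[Local and optimal rates of NARG]\label{cor}
For each $b\ge0$ there are $c',\delta'>0$ with the following property. If
$|\mu_t|\,\|\Theta\|\le b$, $\eta_t\in[0,1]$ and $\|z_t\|\le\delta'\sigma$, then
the NARG step is well defined and satisfies~\eqref{eq:rec} with $c'$ in place of
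$c(\mu_t)$. Parts (ii) and (iii) of Theorem~\ref{thm} hold for NARG as well.
\end{corollary}

Appendix~\ref{app:riem} contains the proof.

\section{Examples}\label{sec:ex}

The following exact computations justify the corrections in
Remark~\ref{rem:diff}.

\subsection{Failure of the Euclidean one-step bound}\label{ex:norm}

If $X_{-1}=X_0\ne\Xs$, then $\|z_1\|\ge\|E_0\|_F=\|z_0\|/\sqrt2$. No Euclidean
contraction factor below $1/\sqrt2$ is therefore possible at the first step. For
a concrete case, take $\A=\sqrt\gamma\,\mathrm{vec}$ with $\gamma\ne1$ arbitrarily
close to $1$, and use the initialization $X_{-1}=X_0=\A^*(y)=\gamma\Xs$
of~\cite{LPPZ}. Then $(\mu_\flat,\eta_\flat)=(1/\gamma,0)$, and $\mu_\flat$ is also
the exact line search step. Here $I-\mu_\flat\Theta=0$ and $\rho=0$, but
$z_1=(0,E_0)\ne0$.

\subsection{Necessity of the factor $t+1$}\label{ex:jordan}

Take $n_1=r=1$, $n_2=2$ and $\Theta=\operatorname{diag}(1,5)$. Then
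$\mathcal P_r$ and all $\Q_Z$ are the identity, and
$(\mu_\flat,\eta_\flat,\rho_\flat)=(\frac14,\frac13,\frac12)$. Starting from
$E_{-1}=E_0=(\alpha,0)$ with $\alpha\ne0$, the errors obey
$E_{t+1}=E_t-\frac14E_{t-1}$. Hence
\[
E_t=(1+t/2)\,2^{-t}E_0 .
\]
Thus~\eqref{eq:rate} is sharp up to its constant, and~\eqref{eq:step} cannot hold
with $\varepsilon=0$ in any norm.

\subsection{Necessity of injectivity}\label{ex:inj}

If $0\ne N\in\TT$ and $\A(N)=0$, then $H(\mu)N=N$, so $T(\mu,\eta)$ fixes $(N,N)$.
Consequently $\rho(T(\mu,\eta))\ge1>\rho_\flat$ for all parameters.

\section{Conclusion}\label{sec:con}

The local rate of NAG and NARG, and its minimum over the two parameters, follow
from the identities~\eqref{eq:key} and~\eqref{eq:svdid} and elementary linear
algebra. The one-step estimates apply to every parameter schedule. The norm
in~\eqref{eq:step} depends on the parameters, however, so we make no claim about
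the long-run rate under line search or adaptive restart.

\appendix

\section{Auxiliary lemmas}

\subsection{Proof of Lemma~\ref{lem:svd}}\label{app:svd}

\begin{proof}
Write $U=U_Z$ and $V=V_Z$. The discarded part of the SVD is
\[
Z-\mathcal P_r(Z)=P_U^\perp Z=ZP_V^\perp=P_U^\perp ZP_V^\perp .
\]
By the Eckart--Young theorem, $\mathcal P_r(Z)$ is a nearest matrix to $Z$ of rank
at most $r$ in the Frobenius norm. The discarded part therefore has norm at most
$d$, and the triangle inequality gives
\[
\|P_U^\perp\Xs\|_F\le2d,\qquad\|\Xs P_V^\perp\|_F\le2d .
\]
Since $P_{U_\star}=\Xs\Xs^+$,
\[
\|P_U-P_{U_\star}\|_F^2=2r-2\operatorname{tr}(P_UP_{U_\star})
=2\|P_U^\perp\Xs\Xs^+\|_F^2\le 8d^2/\sigma^2\le(3d/\sigma)^2 .
\]
The same bound holds for $V$ by transposition. The first claim now follows from
\[
(\Q_Z-\Q)(N)=(P_U-P_{U_\star})NP_{V_\star}^\perp+P_U^\perp N(P_V-P_{V_\star}).
\]
Finally, $\mathcal P_r(Z)=\Q_Z(Z)$ and $\Xs=\Xs\Xs^+\Xs$, so
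\begin{equation}\label{eq:svdid}
\mathcal P_r(Z)-\Xs-\Q(Z-\Xs)
=(\Q_Z-\Q)(Z-\Xs)-(P_U^\perp\Xs)\,\Xs^+\,(\Xs P_V^\perp).
\end{equation}
The two terms on the right have norms at most $6d^2/\sigma$ and $4d^2/\sigma$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:spec}}\label{app:spec}

\begin{proof}
Write $T=T(\mu,\eta)$. Since $H(\mu)$ maps into $\TT$, the space $\TT\times\TT$ is
invariant under $T$ and contains the range of $T^2$. Hence $T$ and its
restriction $T_0$ to this space have the same nonzero eigenvalues, and
$T^t=T_0^{t-2}T^2$ for $t\ge2$. On $\TT$ we have $H(\mu)=I-\mu K$. An eigenbasis
of $K$ therefore splits $T_0$ into the blocks
\[
\begin{pmatrix}(1+\eta)(1-\mu\lambda)&-\eta(1-\mu\lambda)\\1&0\end{pmatrix},
\]
whose characteristic polynomials are the $p_\lambda$. In particular, the Jordan
blocks of $T_0$ have size at most two, which gives the bound on the powers.
\end{proof}

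\section{Proof of Theorem~\ref{thm}}\label{app:thm}

\begin{proof}[Proof of (i)]
Put $b=|\mu_t|\,\|\Theta\|$, $d=\sqrt5\,\|z_t\|$ and
$D=Y_t-\Xs=(1+\eta_t)E_t-\eta_tE_{t-1}$. Both $D$ and $E_t$ have norm at most $d$.
Since $\Q(I-\Q_W)=\Q(\Q-\Q_W)$ for every $W$, Lemma~\ref{lem:svd} gives
$\|\Q(I-\G_t)\|\le6d/\sigma$ for each choice of $\G_t$. We have
$X_{t+1}=\mathcal P_r(Z)$ with $Z-\Xs=D-\mu_t\G_t\Theta D$, and so
\[
\|Z-\Xs\|_F\le(1+b)d,\qquad
\Q(Z-\Xs)=H(\mu_t)D+\mu_t\Q(I-\G_t)\Theta D .
\]
Applying Lemma~\ref{lem:svd} to $Z$ yields
\[
\|z_{t+1}-T(\mu_t,\eta_t)z_t\|=\|E_{t+1}-H(\mu_t)D\|_F
\le\bigl(10(1+b)^2+6b\bigr)\frac{d^2}\sigma
\le60(1+b)^2\frac{\|z_t\|^2}\sigma .\qedhere
\]
\end{proof}

\begin{proof}[Proof of (ii)]
Write $T=T(\mu,\eta)$, $c=c(\mu)$ and $q=\rho+\varepsilon/2$. Since $q>\rho$, the
number $B=\sup_{k\ge0}q^{-k}\|T^k\|$ is finite. The norm
$\|z\|_\varepsilon=\sup_{k\ge0}q^{-k}\|T^kz\|$ satisfies
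$\|z\|\le\|z\|_\varepsilon\le B\|z\|$ and
$\|Tz\|_\varepsilon\le q\|z\|_\varepsilon$. Thus~\eqref{eq:rec}
implies~\eqref{eq:step} with $\delta_\varepsilon=\varepsilon/(2Bc)$.

We prove~\eqref{eq:rate} by induction with $C=2M$, where $M$ comes from
Lemma~\ref{lem:spec}. Suppose that it holds at all times $j<t$. Then
$z_t=T^tz_0+\sum_{j=0}^{t-1}T^{t-1-j}(z_{j+1}-Tz_j)$ and~\eqref{eq:rec} give
\[
\|z_t\|\le M(t+1)\rho^t\|z_0\|
\Bigl(1+cC^2\delta\sum_{j\ge0}(j+1)^2\rho^{j-1}\Bigr).
\]
The series converges, so a small $\delta$, independent of $t$, makes the last
factor at most $2$.
\end{proof}

\begin{proof}[Proof of (iii)]
Abbreviate $\ell=\lambda_{\min}$, $L=\lambda_{\max}$ and $s=\rho_\flat$. We use
Lemma~\ref{lem:spec} throughout. If $\ell=L$, then $s=0$, and $\mu=\mu_\flat$ gives
$p_\ell(x)=x^2$, which proves the claim. Assume $\ell<L$, so that $0<s<1$. With
$a=s(2-s)$, the definitions give
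\[
1-\mu_\flat\ell=a,\qquad 1-\mu_\flat L=-a/3,\qquad
a\eta_\flat=s^2,\qquad a(1+\eta_\flat)=2s .
\]

\emph{Step 1: the identity~\eqref{eq:key}.} Both sides are affine in $\mu$, so it
is enough to check two values. At $\mu=0$ we have $p_\lambda(x)=(x-1)(x-\eta)$,
and the left side is $(\eta-s)+3(s+\eta)=2(s+2\eta)$. At $\mu=\mu_\flat$ we have
\[
p_\ell(s)=(1-s)(a\eta-s^2),\qquad 3p_L(-s)=(1+s)(s^2-a\eta),
\]
and the left side is $0$.

\emph{Step 2: every other pair has spectral radius greater than $s$.} Suppose
that $\eta\ge0$ and $\rho(T(\mu,\eta))\le s$. The real monic quadratics $p_\ell$
and $p_L$ are then positive outside $[-s,s]$, and hence nonnegative at $\pm s$.
By~\eqref{eq:key}, $\mu\le\mu_\flat$. The roots $x_1,x_2$ of $p_\ell$ lie in the
disc $|x|\le s$, so
\[
(1-s)^2\le|1-x_1|\,|1-x_2|=p_\ell(1)=\mu\ell\le\mu_\flat\ell=(1-s)^2 .
\]
Equality holds throughout. Thus $\mu=\mu_\flat$ and $x_1=x_2=s$. Then
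$a\eta=x_1x_2=s^2$, so $\eta=\eta_\flat$.

\emph{Step 3: the pair $(\mu_\flat,\eta_\flat)$ has spectral radius $s$.} For
$\lambda\in[\ell,L]$ write $1-\mu_\flat\lambda=\theta a$, with
$-\frac13\le\theta\le1$. Then $p_\lambda(x)=x^2-2\theta sx+\theta s^2$, with roots
$s(\theta\pm\sqrt{\theta^2-\theta})$. For $\theta\ge0$ their modulus is
$s\sqrt\theta\le s$, with equality at $\lambda=\ell$. For $\theta<0$ it is at most
$s\bigl(\frac13+\sqrt{\frac19+\frac13}\,\bigr)=s$.
\end{proof}

\section{Proof of Corollary~\ref{cor}}\label{app:riem}

\begin{proof}
Let $X$ have rank $r$, let $N=\Q_X(N)$, and suppose that $\|X-\Xs\|_F$ and
$\|N\|_F$ are at most $\sigma/4$. A perturbation moves each singular value by at
most its norm, so the least singular value of $S=U_X^\top(X+N)V_X$ is at least
$\sigma/2$. In orthonormal bases extending $U_X$ and $V_X$,
\[
X+N=\begin{pmatrix}S&N_{12}\\N_{21}&0\end{pmatrix},\qquad
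\mathcal R_X(N)=\begin{pmatrix}S&N_{12}\\N_{21}&N_{21}S^{-1}N_{12}\end{pmatrix}.
\]
Hence $\mathcal R_X(N)$ is defined, has rank $r$, and satisfies
\begin{equation}\label{eq:retr}
\|\mathcal R_X(N)-X-N\|_F\le2\|N\|_F^2/\sigma .
\end{equation}

Write $\simeq$ for equality up to $O(\|z_t\|^2/\sigma)$, with constants depending
only on $b$. If $W$ has rank $r$, and $W-\Xs$ and $N$ are $O(\|z_t\|)$, then
Lemma~\ref{lem:svd} gives $W-\Xs\simeq\Q(W-\Xs)$ and $\Q_W(N)\simeq\Q(N)$. For
small $\delta'$, we may apply~\eqref{eq:retr} first at $X_t$ and then at $Y_t$ to
obtain
\begin{align*}
Y_t-\Xs&\simeq E_t+\eta_t\Q(E_t-E_{t-1})\simeq(1+\eta_t)E_t-\eta_tE_{t-1},\\
E_{t+1}&\simeq(Y_t-\Xs)-\mu_t\Q\Theta(Y_t-\Xs)\simeq H(\mu_t)(Y_t-\Xs).
\end{align*}
This is~\eqref{eq:rec} with some constant $c'$.

The proof of (ii) uses the algorithm only through~\eqref{eq:rec}. Decrease the
radii so that $\delta_\varepsilon\le\delta'$ and
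$C\delta\sup_{j\ge0}(j+1)\rho^j\le\delta'$. Every state to which that proof
applies~\eqref{eq:rec} then has norm at most $\delta'\sigma$, so (ii) holds for
NARG. Part (iii) concerns only $T(\mu,\eta)$, which is unchanged.
\end{proof}

\end{document}
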